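# Asymptotically Bayes-Optimal Selection from Finitely Many Subgoal Designs via Cost-Matched Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that practices before a test must decide which subgoal design to try, for how long, and how many times. The BESD algorithm of Wang, Poloczek and Jiang maximizes the one-step gain in score (the knowledge gradient) divided by cost, and is known to be consistent. We compare such rules with the optimal dynamic program as the budget $B$ grows. Our setting is a linear Gaussian model with finitely many designs and experiments and known noise variances.

The optimal Bayes regret is $(C^*+o(1))/B$ for an explicit constant $C^*$. Dividing by cost does not attain it in general: BESD can lose a factor proportional to the ratio of its longest to its shortest trial. If replications are instead chosen so that all candidate experiments cost the same, then one-step lookahead after a short pilot phase attains $C^*$ exactly. A closed-form variant does so without a pilot. As a special case, the unmodified knowledge-gradient policy for ranking and selection, with equal sampling costs and any nondegenerate correlated normal prior, is asymptotically Bayes-optimal, including the constant.

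## 1 Introduction

We study how to spend a practice budget in problems with three features: (1) one of finitely many designs must be selected, under correlated beliefs about their scores; (2) the available trials differ in cost and in noise, and some measure the score only indirectly; and (3) only the final selection is rewarded. The best policy solves an intractable dynamic program. The usual substitute looks one step ahead and divides the expected gain by the cost of the trial. Two instances motivate our analysis.

1. Wang et al. (2019) choose subgoals for a reinforcement learner by running it in training environments. Their algorithm, BESD, selects a design $\theta$, a trial length $\tau$ and a number of replications $q$. Its purpose is to save interactions by using many short trials when these are worth more than one long trial. Its guarantees, one-step optimality and consistency, do not say whether it makes this trade correctly.

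2. In ranking and selection with equal sampling costs, the same rule is the knowledge-gradient (KG) policy of Frazier et al. (2008, 2009). KG is designed to approximate the policy that minimizes Bayes regret. To our knowledge, the limiting ratio of the two regrets has not been determined for more than two alternatives.

**Main Contributions.** The following results hold for a fixed linear Gaussian model with finitely many designs and experiments, as the budget $B$ tends to infinity.

1. We show that the optimal Bayes regret is asymptotic to $C^*/B$, and give a formula for $C^*$ that allows correlated beliefs, indirect measurements and unequal costs.

2. We analyze all rules whose gain is within a constant factor of the largest gain, after a short pilot phase. Their limiting regret is governed by an allocation problem *in which costs do not appear*. Thus BESD economizes on the number of experiments rather than on their cost. In an instance of its own training-curve model, unmodified BESD loses a factor of at least $\tau_{\max}/(15\tau_{\min})$.

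3. We use the replication variable of BESD to repair it. Setting $q\propto1/\tau$ makes one-step lookahead, with a pilot, asymptotically as good as the dynamic program. A closed-form version needs no pilot. Both remain optimal when the true prior is any continuous density bounded by a multiple of the assumed one.

4. We prove that, for classical KG with equal costs and a nondegenerate normal prior, the ratio of its Bayes regret to the optimal one tends to 1.

The mechanism is as follows. Bayes regret comes mostly from instances in which the two best designs differ by about $B^{-1/2}$. One more experiment moves the estimated difference by only about $1/B$. Its gain is therefore of order $e^{-cB}$, where $c$ depends on how informative it is. A bounded divisor cannot offset a change in $c$, whereas the number of replications changes $c$ itself.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 contains the algorithms and theorems, and Section 5 works through examples. The longer proofs are in the appendices.

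## 2 Related Work

One-step Bayesian sampling goes back to Gupta and Miescke (1996). Frazier et al. (2008, 2009) prove that KG is optimal for a single measurement and in special cases such as two independent alternatives, and that it is consistent. Bect et al. (2019) extend consistency to continuous domains. Ryzhov (2016) and Yang et al. (2023) study limiting allocations at a fixed parameter, where KG does not attain the best large-deviations exponent. That criterion differs from the prior-averaged regret studied here, which is the objective from which KG is derived.

Division by cost is used by Snoek et al. (2012), Poloczek et al. (2017) and Wu et al. (2019). Astudillo et al. (2021) show, with finite-budget examples, that expected improvement per unit cost can be arbitrarily suboptimal. Our negative result concerns KG and persists in a fixed model as the budget grows. That small amounts of information can have very little value was observed by Radner and Stiglitz (1984), and studied for KG by Frazier and Powell (2010). Kandasamy et al. (2017) and Song et al. (2019) prove regret bounds for other multi-fidelity algorithms.

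The closest work on Bayes regret is Komiyama et al. (2024). For Bernoulli arms, they identify the $1/B$ rate and the role of near-ties, with bounds matching up to a constant factor. Kato (2025) obtains matching constants with a two-stage procedure. Both treat directly sampled arms of equal cost, and neither analyzes one-step lookahead. Our lower bound combines their near-tie viewpoint with a least favorable direction, as used for two arms by Adusumilli (2022).

Our constants involve the optimal designs of Elfving (1952). Once two designs are nearly tied, lookahead resembles the sequential design construction of Wynn (1970). Liang et al. (2018) and Liang and Mu (2020) analyze myopic learning of one fixed Gaussian quantity. The latter paper shows that it can become trapped on inefficient sources, which is why we use a pilot. In our problem the quantity to be learned is itself unknown, and all errors in finding it must contribute $o(1/B)$.

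## 3 Problem Formulation

### 3.1 Designs and Experiments

The unknown parameter is $\beta\sim\mathcal N(\mu_0,\Sigma_0)$ in $\mathbb R^m$, with $\Sigma_0$ positive definite and density $p$. There is a finite set $\Theta$ of at least two designs, and design $\theta$ has score $f_\theta=c_\theta^\top\beta$.

There is also a finite *menu* $E$ of experiments. Experiment $e$ costs $\kappa_e>0$ and returns $x_e^\top\beta$ plus independent standard normal noise. Any known positive noise variance can be absorbed into $x_e$.

Write $d_{ij}=c_i-c_j$. We assume throughout that:

- the vectors $c_\theta$ are distinct and no three are collinear;
- every $d_{ij}$ lies in the span of the vectors $x_e$.

### 3.2 Training Curves

In Wang et al. (2019), $f(\theta,\tau)$ is the expected score of an agent trained for $\tau$ interactions with subgoals $\theta$. Designs are restricted to a finite set, which we call $\Theta$. The prior covariance is a Matérn kernel in $\theta$ times $\phi(\tau)^\top\Sigma_\phi\phi(\tau')$, where $\phi(\tau)=(1,\tau)^\top$.

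For positive definite $\Sigma_\phi$, this means that $f(\theta,\tau)=\beta_\theta^\top\phi(\tau)$ for a nondegenerate Gaussian vector $\beta=(\beta_\theta)_{\theta\in\Theta}$. The menu is a finite product $\Theta\times\mathcal T\times\mathcal Q$. Experiment $(\theta,\tau,q)$ costs $q\tau$ and observes $f(\theta,\tau)$ with variance $\lambda(\theta,\tau)/q$, where we take $\lambda>0$.

This is an instance of Section 3.1, which we call the *training-curve model*. The vector $c_\theta$ is $\phi(\tau_{\max})$ placed in block $\theta$, and $x_{(\theta,\tau,q)}$ is $\sqrt{q/\lambda(\theta,\tau)}\,\phi(\tau)$ placed in the same block.

### 3.3 The Sequential Problem

A policy chooses experiments adaptively, spends at most $B$ on every sample path, and recommends a design $\hat\theta$. Its Bayes regret is
$$R(B)=\mathbb E\big[\max_\theta f_\theta-f_{\hat\theta}\big].$$
Let $R^*(B)$ be the infimum over all policies.

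After $n$ experiments, of which $n_e$ are of type $e$, the posterior is $\mathcal N(\mu_n,\Sigma_n)$, where
$$\Sigma_n^{-1}=\Sigma_0^{-1}+\sum_e n_e\,x_ex_e^\top. \tag{1}$$
The *leader* $a$ is a design of largest posterior mean, with ties broken in a fixed order. Put $\Delta_\theta=d_{a\theta}^\top\mu_n\ge0$. The *gain in score* of experiment $e$ is
$$\mathrm{GiS}^n(e)=\mathbb E_n\big[\max_\theta c_\theta^\top\mu_{n+1}\mid e\big]-\max_\theta c_\theta^\top\mu_n .$$

All the rules we analyze stop when the selected experiment no longer fits in the budget, and then recommend the leader.

## 4 Cost-Matched Lookahead

### 4.1 The Benchmark

For a pair $\{i,j\}$, let $F_{ij}=\{\beta: f_i=f_j>f_k\text{ for all }k\ne i,j\}$, and define
$$\rho_{ij}=\frac1{\|d_{ij}\|_2}\int_{F_{ij}}p\,dS,$$
where $dS$ is surface measure. This is the prior density of a tie for first place between $i$ and $j$.

A *representation* of $d_{ij}$ is a vector $u$ with $\sum_eu_ex_e=d_{ij}$. Minimizing over representations, set
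$$K^*_{ij}=\min_u\Big(\sum_e|u_e|\sqrt{\kappa_e}\Big)^2,\qquad C^*=\frac12\sum_{\{i,j\}}\rho_{ij}K^*_{ij}. \tag{2}$$
The quantity $K^*_{ij}/B$ is Elfving's optimal variance for estimating $f_i-f_j$ at cost $B$. We have $C^*>0$, since every edge of the convex hull of the $c_\theta$ gives a pair with $\rho_{ij}>0$. We write $C^*(p')$ when $p$ is replaced by another density $p'$.

**Proposition 1.** *If $\beta$ has any continuous density $p'$, then every family of policies satisfies $\liminf_{B\to\infty}BR(B)\ge C^*(p')$.*

The proof is in Appendix B.

### 4.2 One-Step Rules

Call a rule *greedy* if, after an opening phase of at most $B^{1/3}$ experiments, it always picks an $e$ with
$$\mathrm{GiS}^n(e)\ge W^{-1}\max_{e'}\mathrm{GiS}^n(e'),$$
where the constant $W\ge1$ does not depend on $B$. KG is greedy with $W=1$. BESD maximizes $\mathrm{GiS}^n(e)/\kappa_e$, so it is greedy with $W=\kappa_{\max}/\kappa_{\min}$. Any other divisor bounded away from zero and infinity also gives a greedy rule.

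We need one of two conditions.

- The rule *has a pilot*: its opening phase runs every experiment a number of times that tends to infinity with $B$, however slowly.
- The menu is *self-calibrating*, in the sense defined next.

Let $U_{ij}$ be the compact set of representations of $d_{ij}$ that minimize $\sum_e|u_e|$. This set does not depend on the costs. The menu is self-calibrating if each pair has some $u\in U_{ij}$ and some constant $C$ such that
$$x_e^\top\Sigma x_e\le C\,d_{ij}^\top\Sigma d_{ij}$$
whenever $u_e\neq0$ and $\Sigma$ has the form (1). Section 5 verifies this condition in the main examples.

Running experiments with frequencies proportional to $|u_e|$ gives an estimate of $f_i-f_j$ with variance $K(u)/B$, where
$$K(u)=\Big(\sum_e|u_e|\Big)\Big(\sum_e|u_e|\kappa_e\Big)\ \ge\ \Big(\sum_e|u_e|\sqrt{\kappa_e}\Big)^2\ \ge\ K^*_{ij}. \tag{3}$$
Let $K^-_{ij}$ and $K^+_{ij}$ be the minimum and maximum of $K(u)$ over $U_{ij}$, and put $C^\pm=\frac12\sum\rho_{ij}K^\pm_{ij}$.

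We propose two rules that account for cost differently. The first applies when some $b$ is an integer multiple of every $\kappa_e$. The *cost-matched menu* replaces $e$ by $b/\kappa_e$ repetitions of $e$. This experiment has vector $\sqrt{b/\kappa_e}\,x_e$ and cost $b$, and the rule maximizes the gain over these experiments. In the training-curve model, this amounts to taking $q=b/\tau$. For example, the lengths $200,600,1000$ used by Wang et al. can be given $15,5,3$ replications.

The second rule is Algorithm 1. It is motivated by letting $b\to0$ and keeping the leading term of $\log\mathrm{GiS}^n$. It uses $B$ only to decide when to stop.

> **Algorithm 1: The marginal rule**
>
> **Input:** A prior, a menu and a budget. **Output:** A recommended design.
>
> 1. Find the leader $a$. For each $\theta\neq a$, compute $m_\theta=\max_e|d_{a\theta}^\top\Sigma_nx_e|/\sqrt{\kappa_e}$.
> 2. Choose $\theta\ne a$ minimizing $\Delta_\theta/m_\theta$, and an experiment $e$ attaining $m_\theta$.
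> 3. If $e$ fits in the remaining budget, run it, update the posterior and go to Step 1. Otherwise return $a$.

Theorem 1 is the main technical result, and is proved in Appendix A. Theorem 2 draws the consequences for optimality.

**Theorem 1.** *Consider the model of Section 3.1.*

*(a) If a greedy rule has a pilot, or its menu is self-calibrating, then*
$$C^-\le\liminf_{B\to\infty}BR(B)\le\limsup_{B\to\infty}BR(B)\le C^+ .$$

*(b) Algorithm 1 satisfies $\limsup_{B\to\infty}BR(B)\le C^*$.*

If each $U_{ij}$ is a single point, then $C^-=C^+$. In that case all rules in part (a) have the same limit, whether or not they divide by cost.

**Theorem 2.** *In the model of Section 3.1, $BR^*(B)\to C^*$. Moreover, $R(B)/R^*(B)\to1$ for*

*(a) Algorithm 1, and*

*(b) every greedy rule on a cost-matched menu, provided the rule has a pilot or that menu is self-calibrating.*

*If these rules use the prior $p$, but $\beta$ has a continuous density $p'$ bounded by a multiple of $p$, then $BR(B)\to C^*(p')$.*

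**Proof.** Representations $u'$ on the matched menu correspond to representations $u$ on the original menu through $u'_e=u_e\sqrt{\kappa_e/b}$. Hence
$$K(u')=b\Big(\sum_e|u'_e|\Big)^2=\Big(\sum_e|u_e|\sqrt{\kappa_e}\Big)^2 .$$
Minimizing $\sum_e|u'_e|$ therefore gives $K^\pm_{ij}=K^*_{ij}$. By Theorem 1, the rules in (a) and (b) have $\limsup BR(B)\le C^*$. Proposition 1 supplies the matching lower bound for all policies.

For the last claim, write $p=\epsilon p'+(1-\epsilon)p''$, where $0<\epsilon<1$ and $p''$ is a continuous density. Both $C^*(\cdot)$ and the regret of a fixed rule are linear in the density. The limit for $p$ and the lower bound for $p''$ give $\limsup BR(B)\le C^*(p')$ under $p'$. Proposition 1 gives the reverse inequality. ∎

Taking all costs equal to 1 shows that every rule in Theorem 1(a) is asymptotically optimal when the budget counts experiments.

## 5 Examples

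We first give a test for self-calibration. In the training-curve model, the matrix $P=\sum_en_ex_ex_e^\top$ is block diagonal. The matrix $(\Sigma_0^{-1}+P)^{-1}$ lies between two fixed positive multiples of the block diagonal matrix $(I+P)^{-1}$. Consequently,
$$\mathrm{Var}_n(f_i)+\mathrm{Var}_n(f_j)\le C\,\mathrm{Var}_n(f_i-f_j). \tag{4}$$
So the menu is self-calibrating if each $U_{ij}$ contains a representation that uses only full-length trials. This argument works for any feature map $\phi$.

**Ranking and Selection.** Take $\beta=(f_\theta)$, with one experiment per design, of variance $\lambda_\theta$ and cost 1. This menu is already cost-matched, and it is self-calibrating by (4). Theorem 2 gives the following.

**Corollary 1.** *For finitely many alternatives, any nondegenerate correlated normal prior and known positive noise variances, unmodified KG with $B$ samples satisfies*
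$$R(B)\sim R^*(B)\sim\frac1{2B}\sum_{\{i,j\}}\rho_{ij}\big(\sqrt{\lambda_i}+\sqrt{\lambda_j}\big)^2 .$$

**Noise That Grows with Trial Length.** In the training-curve model, let $\mathcal T=\{1,2,\Lambda\}$ with $\Lambda\ge3$, and let $\lambda(\theta,\tau)=\tau^2$. The set $\mathcal Q$ is arbitrary.

**Corollary 2.** *In this instance, unmodified BESD satisfies $\lim_{B\to\infty}R(B)/R^*(B)\ge\Lambda/15$.*

**Proof.** Within one block, $x_{(\tau,q)}=\sqrt q\,(1/\tau,1)$ and $c_\theta=\Lambda(1/\Lambda,1)$. The second coordinate shows that a representation of $c_\theta$ has $\sum|u_e|\ge\Lambda/\sqrt{q_{\max}}$. Equality requires $u\ge0$ and $q=q_{\max}$, and the first coordinate then forces $\tau=\Lambda$.

Thus $U_{ij}$ is a single point, supported on full-length trials. The menu is self-calibrating, and $K^\pm_{ij}=4\Lambda^3$. On the other hand, the identity $(1,\Lambda)=-(\Lambda-2)(1,1)+2(\Lambda-1)(\tfrac12,1)$ gives
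$$K^*_{ij}\le4\big(\Lambda-2+2\sqrt2(\Lambda-1)\big)^2\le60\Lambda^2 .$$
Apply Theorems 1 and 2. ∎

The same ratio arises with constant noise and saturating curves, $\phi(\tau)=(1,1/\tau)^\top$. That instance differs only by a swap of coordinates and a rescaling of the scores.

**General Linear Training Curves.** Let $C^{\rm full}$ be the constant (2) for the menu of full-length trials alone. Short trials help asymptotically exactly when $C^*<C^{\rm full}$.

**Corollary 3.** *In the training-curve model with $\phi(\tau)=(1,\tau)^\top$, suppose that $C^*<C^{\rm full}$. Then BESD on $\Theta\times\mathcal T\times\mathcal Q$, run with a pilot, has $\liminf_{B\to\infty} R(B)/R^*(B)>1$.*

**Proof.** Otherwise $C^-=C^*$. All $\rho_{ij}$ are positive in this model, so each pair has a $u\in U_{ij}$ with equality throughout (3). Equality in Cauchy–Schwarz makes the cost constant on the support of $u$. Members of $U_{ij}$ use only $q_{\max}$, so $u$ uses a single length $\tau$. Then $\phi(\tau)$ is parallel to $\phi(\tau_{\max})$, which forces $\tau=\tau_{\max}$. Hence $C^*=C^{\rm full}$, a contradiction. ∎

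**Constant Noise.** The implementation of Wang et al. uses linear curves and constant $\lambda$. Suppose $\sum_\tau\alpha_\tau\phi(\tau)=\phi(\tau_{\max})$. The second coordinate gives $\sum|\alpha_\tau|\ge1$ and $\sum|\alpha_\tau|\sqrt\tau\ge\sqrt{\tau_{\max}}$, with equality only for full-length trials. So $C^\pm=C^*=C^{\rm full}$, and the menu is self-calibrating. In this case unmodified BESD is asymptotically optimal, but no policy can improve the leading constant by using short trials.

## 6 Conclusion

In finite linear Gaussian models, one-step lookahead loses nothing to first order, provided that experiments are compared at equal cost and the rule has a pilot or a self-calibrating menu. Dividing the gain by cost does not achieve this in general, while adjusting the number of replications does.

These results are asymptotic. The budget at which the limits become accurate depends on the model, and may be large for a fine grid of designs. We make no claim about continuous design spaces or estimated hyperparameters, and division by cost may still help at small budgets.

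## A Proof of Theorem 1

We attribute each step to one pair of designs, and show that a nearly tied top pair receives almost all the steps. We then compute its final variance and convert that variance into regret.

Throughout, $c$ and $C$ are positive constants that depend only on the model and $W$, and may change from line to line. We take $B$ large and put $\ell=\log B$. An event is *negligible* if its probability is $O(B^{-k})$ for every $k$. All $o(\cdot)$ terms are uniform over the outcomes under discussion.

The number $N$ of experiments satisfies $B/\kappa_{\max}-1\le N\le B/\kappa_{\min}$. Step $n$ leads from posterior $n$ to posterior $n+1$. Let $\mathcal F_n$ be the history, including the choice made at step $n$. All processes are frozen after time $N$.

For $d=d_{ij}$, write $M_n=d^\top\mu_n$, $V_n=d^\top\Sigma_nd$, and
$$s_n(d,e)=\frac{|d^\top\Sigma_nx_e|}{\sqrt{1+x_e^\top\Sigma_nx_e}},\qquad \bar s_n(d)=\max_es_n(d,e).$$
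If $e$ is run and $s=s_n(d,e)$, the Gaussian update is
$$M_{n+1}=M_n+sZ,\qquad V_{n+1}=V_n-s^2,\qquad \frac1{V_{n+1}}-\frac1{V_n}\ge\frac{s^2}{V_n^2}, \tag{5}$$
where $Z$ is standard normal given $\mathcal F_n$.

**Lemma 1.** *For every history, $c/(n+1)\le V_n\le C$, $\;x_e^\top\Sigma_nx_e\le\min(C,1/n_e)$, and*
$$cV_n\le\bar s_n(d)\le\max_e|d^\top\Sigma_nx_e|\le CV_n .$$

**Proof.** The first two claims follow from (1). Any representation $u$ gives $V_n=\sum_eu_e\,d^\top\Sigma_nx_e$, which implies the lower bound on $\bar s_n(d)$.

For the upper bound we use a known determinant argument (cf. Ben-Tal and Teboulle, 1990). Decompose $\Sigma_0^{-1}$ into rank-one terms, so that $\Sigma_n^{-1}=\sum_k\alpha_kz_kz_k^\top$ for a fixed finite family $(z_k)$ and weights $\alpha_k\ge0$. For a set $S$ of $m-1$ indices, define $y_S$ by $y_S^\top v=\det((z_k)_{k\in S},v)$, and put $\alpha_S=\prod_{k\in S}\alpha_k$. By Cauchy–Binet, the adjugate of $\Sigma_n^{-1}$ is $\sum_S\alpha_Sy_Sy_S^\top$. Hence
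$$\frac{d^\top\Sigma_nx_e}{V_n}=\frac{\sum_S\alpha_S(y_S^\top d)(y_S^\top x_e)}{\sum_S\alpha_S(y_S^\top d)^2}.$$
This is a weighted average of the finitely many fixed numbers $y_S^\top x_e/y_S^\top d$ with $y_S^\top d\ne0$. ∎

At time $n$, with leader $a$, write $V_\theta=d_{a\theta}^\top\Sigma_nd_{a\theta}$ and $\bar s_\theta=\bar s_n(d_{a\theta})$. Define
$$h_n=\min_{\theta\ne a}\Delta_\theta/V_\theta .$$

**Lemma 2.** *Suppose that Algorithm 1, or a greedy rule after its opening phase, chooses $e$ at step $n$. There is an $\mathcal F_n$-measurable $\theta\ne a$ such that, with $s=s_n(d_{a\theta},e)$:*

*(i) $s\ge cV_\theta$;*

*(ii) $\Delta_\theta/V_\theta\le C\big(h_n+\sqrt{\log(n+2)}\big)$;*

*(iii) for a greedy rule, $\bar s_\theta^2/s^2\le1+CV_\theta^2/\Delta_\theta^2$ whenever $\Delta_\theta>0$.*

**Proof.** For Algorithm 1, take the design chosen in its Step 2. Lemma 1 gives $cV_{\theta'}\le m_{\theta'}\le CV_{\theta'}$ for every $\theta'\neq a$, and $s\ge cm_\theta$. This proves (i) and (ii).

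For a greedy rule, let $L(z)=\mathbb E(Z-z)^+$. Subtracting the leader's new mean shows that $\mathrm{GiS}^n(e)$ is the expected maximum of $0$ and the variables $-\Delta_\theta\pm s_n(d_{a\theta},e)Z$, with one sign for each $\theta\neq a$. The gain therefore lies between the maximum and the sum of their expected positive parts.

Choose $\theta$ with the largest expected positive part, and put $W'=W|\Theta|$. The greedy property gives $s>0$ and
$$sL(z)\ge\bar s_{\theta'}L(z')/W'\quad\text{for all }\theta'\ne a,\qquad z=\frac{\Delta_\theta}{s},\quad z'=\frac{\Delta_{\theta'}}{\bar s_{\theta'}} .$$
The function $e^{z^2/2}L(z)=(2\pi)^{-1/2}\int_0^\infty ye^{-zy-y^2/2}\,dy$ is decreasing. So whenever $z\ge z'$,
$$1\le e^{(z^2-z'^2)/2}\le W's/\bar s_{\theta'}. \tag{6}$$

First take $\theta'=\theta$, for which $z\ge z'$. Then (6) gives $s\ge\bar s_\theta/W'$ and $z^2\le z'^2+2\log W'$. With Lemma 1, these yield (i) and (iii).

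Next take $\theta'$ attaining $h_n$. Then $z'\le Ch_n$ and $s/\bar s_{\theta'}\le C(n+1)$. Either $z<z'$ or (6) applies, so $z^2\le Ch_n^2+C\log(n+2)$. Since $\Delta_\theta/V_\theta\le Cz$, this proves (ii). ∎

We say that the pair $\{a,\theta\}$ *drives* the step, with *ratio* $\Delta_\theta/V_\theta$. By (i) and (5), each such step raises the pair's precision $1/V_n$ by at least $c$. Precision never decreases, so for every $y\ge1$,
$$\text{a pair drives at most }Cy\text{ steps while its precision is at most }y. \tag{7}$$

**Lemma 3.** *Let $1\le n'\le CB$ and $H\to\infty$ be deterministic functions of $B$. Outside a negligible event, at most $CH\sqrt{n'}\,\ell^2$ steps before time $n'$ are driven with ratio at most $H$.*

**Proof.** Fix a pair and a dyadic number $v$ with $c/n'\le v\le C$. Count the steps driven by this pair at which $v/2<V_n\le v$ and $|M_n|\le Hv$.

Let $F$ be the even convex function with $F(0)=F'(0)=0$ and $F''=\mathbf 1_{[-2Hv,\,2Hv]}$. It is $2Hv$-Lipschitz, and $F(M_n)$ is a submartingale. At a counted step, $cv\le s\le Cv\le Hv$, so
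$$\mathbb E_nF(M_{n+1})-F(M_n)\ge\tfrac12s^2\,\mathbb E[Z^2;|Z|\le1]\ge cv^2 .$$

Let $\sigma$ be the first counted step at or after any given stopping time. If it exists, then $V_\sigma\le v$, and
$$\mathbb E_\sigma[F(M_N)-F(M_\sigma)]\le2Hv\,\mathbb E_\sigma|M_N-M_\sigma|\le2Hv^{3/2}.$$
Thus, from any stopping time, the conditional expected number of further counted steps is at most $J=\lceil CHv^{-1/2}\rceil$. Repeated use of Markov's inequality shows that the count reaches $2kJ$ with probability at most $2^{-k}$. Take $k=\lceil\ell^2\rceil$, and sum over the pairs and the $O(\ell)$ values of $v$. ∎

Put $n_1=\lfloor\sqrt B\rfloor$, $\eta=B^{-1/5}$ and $\delta=B^{-1/10}$. Let $\mathcal G$ be the event on which the following hold:

- **(G1)** $|d^\top(\beta-\mu_n)|\le\ell\sqrt{d^\top\Sigma_nd}$ for all $d=d_{ij}$ and all $n\le N$.
- **(G2)** At most $CB/\ell$ steps are driven with ratio at most $B^{1/2}/\ell^3$.
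- **(G3)** At most $C\sqrt B/\ell$ steps before $n_1$ are driven with ratio at most $B^{1/4}/\ell^3$.

The complement of $\mathcal G$ is negligible, by the Gaussian tail bound for the posterior and Lemma 3. Write $\Gamma_\theta=\max_kf_k-f_\theta$ for the true gaps.

**Lemma 4.** *Suppose that (G1) holds and $h_n\ge\ell^2/\epsilon$. Then at time $n$, for every $\theta$,*
$$\Delta_\theta/2-\epsilon\le\Gamma_\theta\le3\Delta_\theta/2+\epsilon .$$
*Moreover, every leader from time $n$ onward has true gap at most $3\epsilon$.*

**Proof.** We have $\ell^2V_\theta\le\epsilon\Delta_\theta$, so
$$|f_a-f_\theta-\Delta_\theta|\le\sqrt{\epsilon\Delta_\theta}\le(\Delta_\theta+\epsilon)/2 .$$
This gives $\Gamma_a\le\epsilon/2$, and then the first claim.

Suppose $\theta$ leads at a later time. Variances only decrease, so (G1) at that time gives $f_a-f_\theta\le\sqrt{\epsilon\Delta_\theta}$. Together with the display, this forces $\Delta_\theta\le4\epsilon$. Hence $f_a-f_\theta\le2\epsilon$ and $\Gamma_\theta\le3\epsilon$. ∎

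On $\mathcal G$, property (G2) and Lemma 2(ii) give a time with $h_n\ge c\sqrt B/\ell^3$. By Lemma 4,
$$\Gamma_{\hat\theta}\le\epsilon_B:=C\ell^5/\sqrt B\quad\text{on }\mathcal G. \tag{8}$$

Let $\nu$ be the first time at which $h_n\ge\ell^2/\eta$. Since the opening phase has at most $B^{1/3}$ steps, (G3) and Lemma 2(ii) give $\nu<n_1$ on $\mathcal G$. Define the disjoint $\mathcal F_{n_1}$-measurable events
$$A_{ij}=\{\nu<n_1,\text{ and at time }\nu,\ \Delta_i,\Delta_j\le4\eta\text{ and }\Delta_k\ge\delta\text{ for all }k\ne i,j\}.$$
On $\mathcal G$, Lemma 4 yields two implications:
$$A_{ij}\ \Longrightarrow\ \Gamma_i,\Gamma_j\le7\eta\ \text{ and }\ \Gamma_k\ge\delta/3\text{ for all }k\ne i,j; \tag{9}$$
$$\Gamma_i,\Gamma_j\le\eta\ \text{ and }\ \Gamma_k\ge2\delta\text{ for all }k\ne i,j\ \Longrightarrow\ A_{ij}. \tag{10}$$
From here on, $M_n$ and $V_n$ refer to $d=d_{ij}$.

**Lemma 5.** *On $\mathcal G\cap A_{ij}$, the leader is $i$ or $j$ from time $n_1$ onward. All but $o(B)$ steps are driven by $\{i,j\}$ with ratio at least $\sqrt B/\ell^3$.*

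**Proof.** From time $n_1$ onward the leader has gap at most $3\eta$, so (9) gives the first claim. At these times, (G1), (9) and Lemma 1 imply
$$h_n\le|M_n|/V_n\le\big(7\eta+\ell\sqrt{V_n}\big)/V_n\le C\eta B .$$

Suppose such a step is driven by $\{a,k\}$ with $k\ne i,j$, and let $V'$ be the variance of that pair. By (G1) and (9), $\Delta_k\ge\delta/4-\ell\sqrt{V'}$. So either $1/V'\le64\ell^2/\delta^2$, or $\Delta_k\ge\delta/8$. In the second case, Lemma 2(ii) gives $1/V'\le C\eta B/\delta$.

In both cases $1/V'\le CB^{9/10}$, so by (7) there are $O(B^{9/10})$ such steps. Property (G2) completes the proof. ∎

**Lemma 6.** *On $\mathcal G\cap A_{ij}$, a rule as in Theorem 1(a) satisfies*
$$K^-_{ij}-o(1)\le BV_N\le K^+_{ij}+o(1),$$
*and Algorithm 1 satisfies $BV_N\le K^*_{ij}+o(1)$.*

**Proof.** Consider Algorithm 1 at a step driven by $\{i,j\}$. A representation attaining (2) gives
$$V_n=\sum_eu_e\,d^\top\Sigma_nx_e\le\sqrt{K^*_{ij}}\;m_\theta .$$
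By (5), the chosen experiment raises the precision by at least $\kappa_e/\big(K^*_{ij}(1+x_e^\top\Sigma_nx_e)\big)$. Discard the first $\lceil\sqrt B\rceil$ runs of each experiment, so that $x_e^\top\Sigma_nx_e=o(1)$. By Lemma 5, the remaining steps driven by $\{i,j\}$ cost $B-o(B)$. Hence $1/V_N\ge(1-o(1))B/K^*_{ij}$.

Now consider a greedy rule. Let $\gamma$ be the common value of $\sum_e|u_e|$ on $U_{ij}$. We claim that for some $u\in U_{ij}$, at all but $o(B)$ of the steps driven by $\{i,j\}$, we have $x_e^\top\Sigma_nx_e=o(1)$ on the support of $u$. With a pilot, this follows from Lemma 1. With self-calibration, it holds once the pair has driven $\sqrt B$ steps, since then $V_n\le C/\sqrt B$.

At those steps,
$$V_n=\sum_eu_e\,d^\top\Sigma_nx_e\le(1+o(1))\,\gamma\,\bar s_n(d).$$
By Lemmas 5 and 2(iii), all but $o(B)$ steps therefore have $s\ge(1-o(1))V_n/\gamma$. Summing (5) gives
$$NV_N\le(1+o(1))\gamma^2. \tag{11}$$

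It remains to compute the cost per step. Let $n_e$ be the final counts, and set
$$\omega_e=n_e/N,\qquad y=\Sigma_Nd,\qquad \hat u_e=n_e\,x_e^\top y,\qquad \zeta=\Sigma_0^{-1}y .$$
By (1),
$$d=\zeta+\sum_e\hat u_ex_e,\qquad NV_N=N\zeta^\top\Sigma_0\zeta+\sum_{e:\,n_e>0}\hat u_e^2/\omega_e .$$

Take any sequence of budgets tending to infinity, and of outcomes in $\mathcal G\cap A_{ij}$. By (11), $\zeta\to0$ and $\hat u_e^2\le C\omega_e$. Pass to a subsequence on which $\hat u\to u^\infty$, $\omega\to\omega^\infty$, and $NV_N$ converges. Then $u^\infty$ represents $d$ and vanishes wherever $\omega^\infty$ does. Cauchy–Schwarz gives
$$\gamma^2\le\Big(\sum_e|u_e^\infty|\Big)^2\le\sum_{e:\,\omega_e^\infty>0}\frac{(u_e^\infty)^2}{\omega_e^\infty}\le\lim NV_N\le\gamma^2 .$$

Equality holds throughout, so $u^\infty\in U_{ij}$ and $\omega_e^\infty=|u_e^\infty|/\gamma$. Since $B/N\to\sum_e\omega_e^\infty\kappa_e$, we obtain $BV_N\to K(u^\infty)\in[K^-_{ij},K^+_{ij}]$. Every sequence has such a subsequence, so the bounds hold uniformly. ∎

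**Proof of Theorem 1.** Let $\Psi(x,v)=\mathbb E(x+\sqrt vZ)^+$ and $D=f_i-f_j$.

*Step 1: Reduction to pairs.* The realized regret is at most $C\|\beta\|_2$. By Cauchy–Schwarz, negligible events therefore contribute $o(1/B)$.

Suppose the regret is positive on $\mathcal G$, and no $A_{ij}$ occurs. By (8), the regret and the gap of the second-best design are at most $\epsilon_B\le\eta$. By (10), a third design has gap below $2\delta$. Since no three $c_\theta$ are collinear, each vector $(f_i-f_j,f_i-f_k)$ has a bounded density. This case thus has probability $O(\epsilon_B\delta)$, and contributes $O(\epsilon_B^2\delta)=o(1/B)$.

On $\mathcal G\cap A_{ij}$, both the best design and the recommendation lie in $\{i,j\}$. The regret then equals the loss from choosing between $i$ and $j$ by the sign of $M_N$. Given $\mathcal F_N$, that loss has mean $\Psi(M_N,V_N)-\Psi(M_N,0)$. Therefore
$$R(B)=\sum_{\{i,j\}}R_{ij}+o(1/B),\qquad R_{ij}=\mathbb E\big[\mathbf 1_{A_{ij}}\big(\Psi(M_N,V_N)-\Psi(M_N,0)\big)\big].$$

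*Step 2: Moving back to time $n_1$.* For $v>0$, define
$$Y_n=\Psi(M_n,V_n)-\Psi\big(M_n,(V_n-v)^+\big).$$
Then $0\le Y_n\le\Psi(M_n,V_n)-\Psi(M_n,0)\le C$. The middle inequality is an equality when $V_n\le v$.

By (5), $\Psi(M_n,V_n)$ is a martingale, and
$$\mathbb E_n\Psi\big(M_{n+1},(V_{n+1}-v)^+\big)=\Psi\big(M_n,(V_{n+1}-v)^++s^2\big)\ge\Psi\big(M_n,(V_n-v)^+\big),$$
with equality if $V_{n+1}\ge v$. So $Y_n$ is a bounded supermartingale, and its drift vanishes unless $V_{n+1}<v$.

Fix a small $\epsilon>0$. For $v=(K^+_{ij}+\epsilon)/B$, Lemma 6 makes $A_{ij}\cap\{V_N>v\}$ negligible. Hence
$$R_{ij}=\mathbb E[\mathbf 1_{A_{ij}}Y_N]+o(1/B)\le\mathbb E[\mathbf 1_{A_{ij}}Y_{n_1}]+o(1/B). \tag{12}$$
For $v=(K^-_{ij}-\epsilon)/B$, Lemma 6 makes $A_{ij}\cap\{V_N<v\}$ negligible. There are $O(B)$ steps, each with bounded drift, so
$$R_{ij}\ge\mathbb E[\mathbf 1_{A_{ij}}Y_N]\ge\mathbb E[\mathbf 1_{A_{ij}}Y_{n_1}]-o(1/B). \tag{13}$$

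*Step 3: Evaluation at time $n_1$.* Let $g_y$ be the $\mathcal N(0,y)$ density. Then
$$\partial_y\Psi(x,y)=g_y(x)/2,\qquad|\partial_yg_y(x)|\le Cy^{-3/2},\qquad|\partial_xg_y(x)|\le C/y .$$
By Lemma 1, $V_{n_1}\ge cB^{-1/2}$, whereas $v=O(1/B)$. It follows that, uniformly,
$$Y_{n_1}=\frac v2\big(g_{V_{n_1}}(M_{n_1})+o(1)\big)=\frac v2\Big(\frac B2\,\mathbb P\big(|D|\le1/B\mid\mathcal F_{n_1}\big)+o(1)\Big).$$
Consequently,
$$\mathbb E[\mathbf 1_{A_{ij}}Y_{n_1}]=\frac v2\Big(\frac B2\,\mathbb P\big(A_{ij},\,|D|\le1/B\big)+o(1)\Big).$$

By (9) and (10), up to a negligible event, the last event contains
$$\{|D|\le1/B,\ \Gamma_k\ge2\delta\text{ for all }k\ne i,j\}$$
and is contained in
$$\{|D|\le1/B,\ i\text{ and }j\text{ are the two best designs}\}.$$
Each of these has probability $(2/B)(\rho_{ij}+o(1))$. To see this, write the Gaussian vector $\beta$ as a multiple of $D$ plus an independent vector in the hyperplane $\{D=0\}$, and apply dominated convergence. Ties with a third design have measure zero in that hyperplane, because no three $c_\theta$ are collinear.

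Thus $\mathbb E[\mathbf 1_{A_{ij}}Y_{n_1}]=\frac v2(\rho_{ij}+o(1))$. Substitute this into (12) and (13), sum over the pairs, and let $\epsilon\to0$. This proves (a). For (b), use (12) with $K^*_{ij}$ in place of $K^+_{ij}$. ∎

## B Proof of Proposition 1

Fix a pair $\{i,j\}$. By linear programming duality,
$$\sqrt{K^*_{ij}}=\max\{d_{ij}^\top y:\ |x_e^\top y|\le\sqrt{\kappa_e}\text{ for all }e\}.$$
So there is a vector $w$ with $d_{ij}^\top w=1$ and $(x_e^\top w)^2\le\kappa_e/K^*_{ij}$ for every $e$. Put $I=B/K^*_{ij}$.

Fix $\beta_0\in F_{ij}$ and $t>0$, and consider testing between $\beta_\pm=\beta_0\pm tw$. After subtracting $x_e^\top\beta_0$, the observations of any policy take the form $y_n=\pm t\alpha_n+Z_n$. The coefficients $\alpha_n$ are predictable, and $\sum\alpha_n^2\le I$. Append one fictitious observation to make this sum exactly $I$. Doing so can only help a test.

The number of observations is bounded, so $\mathbb E\exp(r\sum\alpha_nZ_n-r^2I/2)=1$ for all real $r$. Hence $\sum\alpha_ny_n\sim\mathcal N(\pm tI,I)$. The log-likelihood ratio is $2t\sum\alpha_ny_n$. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-t\sqrt I)$, where $\Phi$ is the standard normal distribution function.

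Let $O_{ij}$ be the open set on which both $f_i$ and $f_j$ exceed every other score. These sets are disjoint for different pairs. Let $r_B(\beta)$ be the policy's expected regret given $\beta$.

Suppose that $\beta_\pm\in O_{ij}$. Failing to recommend $i$ loses at least $t$ under $\beta_+$, and recommending $i$ loses $t$ under $\beta_-$. Thus
$$r_B(\beta_+)+r_B(\beta_-)\ge2t\,\Phi(-t\sqrt I).$$

In the coordinates $\beta=\beta_0+tw$, we have $d\beta=dS(\beta_0)\,dt/\|d_{ij}\|_2$. Substitute $t=\pm z/\sqrt I$. For fixed $\beta_0\in F_{ij}$ and $z>0$, both points lie in $O_{ij}$ once $B$ is large, and their densities tend to $p'(\beta_0)$. With $\rho_{ij}$ computed from $p'$, Fatou's lemma gives
$$\liminf_{B\to\infty}B\int_{O_{ij}}r_B\,p'\,d\beta\ \ge\ K^*_{ij}\,\rho_{ij}\int_0^\infty2z\,\Phi(-z)\,dz=\frac12\rho_{ij}K^*_{ij}.$$
Summing over the pairs completes the proof. ∎
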